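# NONUNIQUE LIMITING DISTRIBUTIONS FOR LINEAR LEARNING MODELS WITH CONTINUOUS SCHEDULES AND ARBITRARY LEARNING RATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the linear learning models of Bush and Mosteller [6], a response probability $p_n$ moves on $[0,1]$ according to

$$p_{n+1}=f_1(p_n)=p_n+\theta_1(1-p_n)\quad\text{with probability }\varphi(p_n),\tag{1}$$

$$p_{n+1}=f_2(p_n)=p_n-\theta_2p_n\quad\text{with probability }1-\varphi(p_n),\tag{2}$$

where $0<\theta_1,\theta_2<1$. We call $\varphi$ a *schedule* if it is a Borel function with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$, and an *$\epsilon$-schedule* when $\epsilon$ is specified. Norman [12] studied the limiting distribution of $p_n$ for small learning rates. He assumed $\varphi\in C^2$, so that by a theorem of Karlin [10] the limit does not depend on the initial state. We ask whether smoothness is needed for this. *Does a slow learner forget its initial state under every continuous schedule?*

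For fast learners the answer is known to be negative. Karlin asserted uniqueness for continuous schedules, but his proof was incomplete, and Stenflo [15] gave a counterexample. If $\theta_1+\theta_2>1$, the images of $f_1$ and $f_2$ are disjoint and the state records the whole history. A process of Bramson and Kalikow [4], in which each event is biased by majorities of earlier events, can then be transplanted to the interval. Quas [14] made a similar transfer for expanding maps of the circle. When the history is available, the critical regularity is also known. Johansson and Öberg [9] proved uniqueness under square summable variations, and Berger, Hoffman and Sidoravicius [2] showed, with four symbols, that the exponent 2 cannot be increased.

These constructions do not apply when $\theta_1+\theta_2<1$. The images then overlap, and for small rates most states do not reveal even the last event. One might expect this loss of information to restore uniqueness. Work on the overlapping case, such as that of Bárány, Simon, Solomyak and Śpiewak [1], concerns dimension and absolute continuity for Hölder schedules. We know of no earlier example of nonuniqueness there.

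We show that overlap never restores uniqueness. By Theorem 3, **for every pair of rates, the continuous schedules with more than one stationary distribution are uniformly dense among all continuous schedules.**

More can be said when the rates are *commensurable*, that is, when

$$1-\theta_1=\lambda^{m_1},\qquad 1-\theta_2=\lambda^{m_2}\tag{3}$$

for some $0<\lambda<1$ and positive integers $m_1,m_2$. Equal rates are the main example. Theorem 1 shows that the two distributions can then be placed near those of any two Lipschitz schedules. Theorem 2 concerns the condition

$$|\varphi(x)-\varphi(y)|\le C\bigl(\log(1/|x-y|)\bigr)^{-\alpha},\qquad 0<|x-y|\le\tfrac12,\tag{4}$$

which by [9] implies uniqueness if $\alpha>\frac12$. Under (3), for all $\lambda$ outside a set of Hausdorff dimension zero containing no algebraic number, we obtain nonuniqueness for every $\alpha<\frac12$. For these rates the critical exponent is the same as if the whole history were visible.

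The proof under (3) finds a function $u$ of the state which itself behaves like a linear learning model, with a very small rate $1/N$. It fluctuates on about the scale $N^{-1/2}$ found by Norman, so it can detect a suitable change of size $N^{-a}$ in the schedule if $a<\frac12$. These detectors replace the majorities in the scheme of [4] and [2]. For incommensurable rates we construct instead a function of the state which nearly counts the events of each kind. In both cases the resulting schedule depends on the rates.

We write $p_n=f_{i_n}(p_{n-1})$ and let $I_n$ be the indicator of $i_n=1$. For a word $\mathbf i=(i_1,\dots,i_n)$ put $f_{\mathbf i}=f_{i_n}\circ\cdots\circ f_{i_1}$. A subscript $x$ on $P$ or $E$ means $p_0=x$. Three standard facts will be used.

(A) A Lipschitz schedule $\varphi$ has a unique stationary distribution $\mu_\varphi$. For Lipschitz $g$, $E_xg(p_n)\to\int g\,d\mu_\varphi$ at a geometric rate, uniformly in $x$ (Doeblin and Fortet [8], Norman [13]).

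(B) If $\mu_k$ is stationary for $\psi_k$, $\varphi$ is continuous, and $\int|\psi_k-\varphi|\,d\mu_k\to0$, then every weak limit point of $\mu_k$ is stationary for $\varphi$.

(C) The laws of $(i_1,\dots,i_n)$ under two schedules $\psi,\psi'$ with the same starting point $x$ differ in total variation by at most $E_x\sum_{j<n}|\psi-\psi'|(p_j)$, computed under $\psi$. Under one Lipschitz schedule $\psi$, with starting points $x,x'$, they differ by at most $n\operatorname{Lip}(\psi)|x-x'|$.

Fact (B) follows by passing to the limit in the equation of stationarity, and (C) by coupling the letters one at a time.

**2. Lemmas 1 and 2.** In Sections 2 and 3 we assume (3) and put $m=\max(m_1,m_2)$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the distance to 0 in $\mathbb T^D$ for the maximum norm.

Call $\lambda$ *tame* if, for all $C,\gamma>0$ and all sufficiently large $n$, every integer polynomial $\Pi$ of degree at most $n$ with coefficients bounded by $n^C$ satisfies

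$$\Pi(\lambda)=0\quad\text{or}\quad|\Pi(\lambda)|\ge\exp(-n^{1+\gamma}).\tag{5}$$

Tameness is used only to bound Lipschitz constants for Theorem 2. The first lemma is a form of Kronecker's theorem, proved in the manner of Bohr and Jessen [3].

LEMMA 1. *Let $\chi:\mathbb Q(\lambda)\to\mathbb T$ be additive, let $0<\delta<\frac12$, and let $n$ be large. There is a real $\xi$ such that $\|\xi\lambda^j-\chi(\lambda^j)\|\le\delta$ for $|j|\le n$. If $\lambda$ is tame and $\delta\ge n^{-O(1)}$, we may take $|\xi|\le\exp(n^{1+o(1)})$.*

PROOF. Put $r=\lceil(n/\delta)^3\rceil$ and $T=\sum_{|j|\le n}k_j\lambda^j$, where the $k_j+r$ are independent binomial variables with parameters $2r,\frac12$. Then

$$F(\xi):=\prod_{|j|\le n}\cos^{2r}\pi(\xi\lambda^j-\chi(\lambda^j))=E\,e^{2\pi i(\xi T-\chi(T))}.$$

We have $P[T=0]\ge b:=(2r+1)^{-2n-1}$. Let $d$ be the least nonzero value of $|T|$. The average of $F$ over $|\xi|\le1/(bd)$ is at least $b-b/(2\pi)$, so $F(\xi)\ge b/2$ for some such $\xi$. If one of the required inequalities failed at this $\xi$, we would have $F(\xi)\le\exp(-\pi^2r\delta^2)<b/2$. The last assertion follows by applying (5) to $\lambda^nT$. ∎

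From now through Section 3, fix $\epsilon>0$. Constants, and the meaning of "large $N$", may depend on $\lambda,m_1,m_2,\epsilon$, but not on the schedules involved.

LEMMA 2. *There are constants $D,C_0$ with the following property. For large $N$, put $\ell=\lceil C_0\log N\rceil$ and $N'=\lceil N\log N\rceil$. There are $\xi\in\mathbb R^D$ and an integer $3\le J\le N^{O(1)}$ such that*

$$\|\xi\lambda^{-j}\|\le N^{-2}/J,\qquad 0\le j\le N',\tag{6}$$

*and, under every $\epsilon$-schedule,*

$$P_x\bigl[\|\xi\lambda^{-j}p_n-z\|\le1/J\bigr]\le N^{-5}\tag{7}$$

*for all $x\in[0,1]$, $z\in\mathbb T^D$, $0\le j<m$ and $n\ge\ell$. If $\lambda$ is tame, $|\xi|\le\exp(N^{1+o(1)})$.*

PROOF. We use a device of Tits [16]. The field $\mathbb Q(\lambda)$ embeds in a field $K$, either $\mathbb C$ or a finite extension of $\mathbb Q_\wp$ for a prime $\wp$, whose absolute value satisfies $\beta:=|\lambda|_*>1$. For algebraic $\lambda$ this follows from the product formula, since $0<\lambda<1$. For transcendental $\lambda$, send $\lambda$ to $1/\lambda\in\mathbb C$.

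For large $\ell$ there are an additive map $\chi:K\to\mathbb T^D$ and an integer $J\le e^{O(\ell)}$ such that

$$|y|_*\le1\ \Longrightarrow\ \|\chi(y)\|\le6\beta^{-\ell/2}/J,\tag{8}$$

$$|y|_*\le\beta^{2m\ell}\text{ and }\|\chi(y)\|\le3/J\ \Longrightarrow\ |y|_*\le\beta^{\ell/2}.\tag{9}$$

If $K=\mathbb C=\mathbb R^2$, take $J=\lceil\beta^{2m\ell}\rceil$ and $\chi(y)=6\beta^{-\ell/2}y/J$ modulo $\mathbb Z^2$. Otherwise let $\mathcal O$ be the closed unit ball of $K$, and let $\chi$ be the quotient map onto $K/\mathcal O\cong(\mathbb Q_\wp/\mathbb Z_\wp)^D\subset\mathbb T^D$. In this case take $J=4\wp^r$, where $r$ is least with $|\wp|_*^r\beta^{2m\ell}\le1$.

Apply Lemma 1 to each coordinate of $\chi$, with $n=N'$ and $\delta=\beta^{-\ell/2}/J$. This gives $\xi$, and (6) follows from (8) if $C_0$ is large.

By the Markov property it suffices to prove (7) for $n=\ell$. For a word of length $\ell$ write $f_{\mathbf i}(x)=\lambda^Mx+b_{\mathbf i}$. Here $M\ge\ell$ takes at most $\ell+1$ values, and $b_{\mathbf i}$ is a sum of at most $2\ell$ terms $\pm\lambda^r$ with $0\le r\le m\ell$. Let $\mathcal W$ consist of the words with a given $M$ for which the event in (7) occurs. If $\mathbf i,\mathbf i'\in\mathcal W$, then

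$$\|\chi(\lambda^{-j}(b_{\mathbf i}-b_{\mathbf i'}))\|\le2/J+4\ell\delta\le3/J.$$

Since $f_{\mathbf i}^{-1}(0)=-\lambda^{-M}b_{\mathbf i}$, (9) gives

$$|f_{\mathbf i}^{-1}(0)-f_{\mathbf i'}^{-1}(0)|_*\le\beta^{m-\ell/2}.\tag{10}$$

On $K$ the maps $f_1^{-1},f_2^{-1}$ are contractions with fixed points 1 and 0. The orbit of 0 under their compositions is therefore bounded. For some fixed $k$, its images under $f_1^{-k}$ and $f_2^{-k}$ are at distance at least $\frac12$.

Suppose two words share their first $t\le\ell/(3m)$ letters, after which one has $k$ ones and the other has $k$ twos. The left side of (10) is then at least $\frac12\beta^{-mt}>\beta^{m-\ell/2}$. Thus, given the first $t$ letters, one of these two continuations excludes membership in $\mathcal W$, and it has conditional probability at least $\epsilon^k$. The probability in (7) is therefore at most $(\ell+1)(1-\epsilon^k)^{\lfloor\ell/(3mk)\rfloor}$, which is at most $N^{-5}$ if $C_0$ is large. ∎

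**3. Lemmas 3 and 4 and Theorem 1.** In the next two lemmas $N$ is large, $L=\ell^3$, and $A,B$ are functions on $[0,1]$ such that

$$A+B\text{ and }A-B\text{ are }\epsilon\text{-schedules},\qquad\operatorname{Lip}(A),\operatorname{Lip}(B)\le e^N.\tag{11}$$

We write $E_x^t$ for expectation under the schedule $A+tB$, $|t|\le1$. Lemma 3 constructs the slow learning model described in the introduction.

LEMMA 3. *There are Lipschitz functions $u,h_1,h_2$ on $[0,1]$, with $|u|\le1$ and $|h_i|\le m$, such that*

$$u(f_i(x))-u(x)=N^{-1}\bigl(h_i(x)-m_iu(x)\bigr)+O(N^{-2}),\tag{12}$$

*and such that the variables $Y_n=h_{i_n}(p_{n-1})$ satisfy*

$$|E_x^tY_\ell|\le N^{-1},\qquad E_x^t(Y_\ell+\cdots+Y_L)^2\ge2^{-D-1}L\tag{13}$$

*for all $x$ and $t$. If $\lambda$ is tame, the Lipschitz constants are at most $\exp(N^{1+o(1)})$.*

PROOF. Attach a sign $\omega_z=\pm1$ to each point $z$ of the grid $(J^{-1}\mathbb Z/\mathbb Z)^D$. Let $k_z$ be the weights of multilinear interpolation on this grid. They are nonnegative and sum to 1, at most $2^D$ are nonzero at any point, and $k_z$ vanishes beyond distance $1/J$ from $z$. Put $\rho=1-1/N$ and

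$$H(y)=\sum_z\omega_zk_z(\xi y),\qquad u(x)=\frac1N\sum_{j=0}^{N'}\rho^jH(\lambda^{-j}x),\qquad h_i(x)=\sum_{j=0}^{m_i-1}H(\lambda^{-j}f_i(x)).$$

The interpolant $\sum\omega_zk_z$ has Lipschitz constant $O(J)$, so the bounds on these functions and their Lipschitz constants follow.

For $m_i\le j\le N'$, the numbers $\lambda^{-j}f_i(x)$ and $\lambda^{-(j-m_i)}x$ differ by 0 or by $\lambda^{-j}-\lambda^{-(j-m_i)}$. By (6) the values of $H$ at them differ by $O(N^{-2})$. Since $\rho^{N'}\le1/N$, we obtain $u(f_i(x))=\rho^{m_i}u(x)+h_i(x)/N+O(N^{-2})$. This proves (12) for any choice of signs.

Now take independent fair signs, and fix $x,t$. We have

$$Y_\ell+\cdots+Y_L=\sum_z\omega_zX_z,\qquad X_z=\sum_{n=\ell}^L\sum_{j=0}^{m_{i_n}-1}k_z(\xi\lambda^{-j}p_n).$$

The $X_z$ do not depend on the signs. By nonnegativity and (7),

$$\sum_zX_z\le mL,\qquad\sum_zX_z^2\ge2^{-D}(L-\ell),\qquad E_x^tX_z\le mLN^{-5}.$$

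Averaged over the signs, the first expectation in (13) is 0 and the second is at least $2^{-D}(L-\ell)$. Reversing $\omega_z$ changes either expectation by at most $d_z=4mL\,E_x^tX_z$, and $\sum d_z^2=O(L^4N^{-5})$. The bounded differences inequality [11] bounds the probability of a deviation greater than $y$ by $2\exp(-2y^2/\sum d_z^2)$. Hence both expectations are within $1/(2N)$ of their averages, except with probability at most $\exp(-N^2)$.

By (11) and (C), both expectations change by $o(1/N)$ if $x$, $t$ and the points $\xi\lambda^jx\in\mathbb T^D$, $0\le j\le mL$, all change by at most $e^{-2N}$. The pairs $(x,t)$ can be divided into $\exp(O(NL))$ classes within which this is the case. Apply the preceding estimate to one pair from each class. Some choice of signs then gives (13) for all $x,t$. ∎

The next lemma says that the sign of a small perturbation $\pm\eta w$ can be read from the state, even when the reading $s$ is fed back into the schedule through a much larger term $sB$.

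LEMMA 4. *Fix $0<a<\frac12$ and put $\eta=N^{-a}$. For large $N$ there are Lipschitz functions $s,w:[0,1]\to[-1,1]$ such that*

$$\int|s-\sigma|\,d\mu\le(\log N)^{C_1}\Bigl(N^{2a-1}+\eta^{-1}\int|\psi-A-sB-\sigma\eta w|\,d\mu\Bigr)\tag{14}$$

*whenever $\sigma=\pm1$ and $\mu$ is stationary for a schedule $\psi$. Here $C_1$ is a constant. If $\lambda$ is tame, the Lipschitz constants of $s,w$ are at most $\exp(N^{1+o(1)})$.*

PROOF. We begin with the usual martingale decomposition. Put

$$V(x,t)=E_x^t(Y_1+\cdots+Y_{\ell-1}),$$

$$W(x,t)=h_1(x)+V(f_1(x),t)-h_2(x)-V(f_2(x),t).$$

Both functions are bounded by $2m\ell$, and by (C) both have Lipschitz constant $O(\ell^2)$ in $t$. By (13), $E_x^t[Y_1+V(p_1,t)]=V(x,t)+O(1/N)$. Subtracting this mean from the two possible values of $Y_1+V(p_1,t)$ gives an identity valid along every path and for every $t$:

$$Y_n+V(p_n,t)-V(p_{n-1},t)=\bigl(I_n-(A+tB)(p_{n-1})\bigr)W(p_{n-1},t)+O(1/N).\tag{15}$$

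Under $A+tB$ the main terms on the right are martingale differences. Their sum over $1\le n\le L$ is $Y_\ell+\cdots+Y_L+O(\ell)$. Since $\ell^2=o(L)$, (13) gives a constant $c>0$ such that

$$E_x^t\Bigl[\frac1L\sum_{n=0}^{L-1}W(p_n,t)^2\Bigr]\ge c\quad\text{for all }x,t.\tag{16}$$

Put $\tau=\eta/\ell^2$ and define

$$s(x)=\max\bigl(-1,\min(1,u(x)/\tau)\bigr),\qquad w(x)=W(x,s(x))/(2m\ell).$$

The assertions about Lipschitz constants follow from Lemma 3, (11) and (C).

Run the walk under $\psi$, with $p_0$ distributed as $\mu$. Let $g$ equal 1 on $(-\infty,\tau]$, vanish on $[2\tau,\infty)$, and be linear between. Write $G_n=g(\sigma u(p_n))$ and $s_n=s(p_n)$, and set

$$\Delta=\psi-A-sB-\sigma\eta w,\qquad\mathcal E=(N\eta)^{-1}+\int|\Delta|\,d\mu.$$

The symbol $\tilde O$ allows a factor $\ell^{O(1)}$. By (12), $G_n$ and $s_n$ change by $\tilde O((N\eta)^{-1})$ at each step.

Let $\Phi'=g$. By stationarity, $\Phi(\sigma u(p_1))-\Phi(\sigma u(p_0))$ has mean zero. Expand it by Taylor's formula and (12), much as in Lemma 1 of [12]. Since $\sigma u(p_0)\le2\tau$ wherever $G_0\ne0$, we get

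$$\sigma E[G_0Y_1]\le2m\tau\,EG_0+\tilde O(\mathcal E).\tag{17}$$

Stationarity also gives

$$E[G_0V(p_0,s_0)]=E[G_1V(p_1,s_1)]=E[G_0V(p_1,s_0)]+\tilde O(\mathcal E).$$

Take $n=1$ and $t=s_0$ in (15), multiply by $\sigma G_0$, and use $E[I_1\mid p_0]=\psi(p_0)$. The result is

$$\sigma E[G_0Y_1]=\frac{\eta}{2m\ell}E[G_0W(p_0,s_0)^2]+\tilde O(\mathcal E).\tag{18}$$

A third use of stationarity yields

$$E[G_0W(p_0,s_0)^2]=\frac1L\sum_{n<L}E[G_nW(p_n,s_n)^2]=E\Bigl[G_0\,\frac1L\sum_{n<L}W(p_n,s_0)^2\Bigr]+\tilde O(\mathcal E).$$

Condition on $p_0$ and compare $\psi$ with $A+s_0B$. For $n<L$ these schedules differ at $p_n$ by at most $\eta+|\Delta(p_n)|+\tilde O((N\eta)^{-1})$. Therefore (C) and (16) give

$$E[G_0W(p_0,s_0)^2]\ge(c-\tilde O(\eta))\,EG_0-\tilde O(\mathcal E).\tag{19}$$

As $\tau=o(\eta/\ell)$, (17)–(19) imply $EG_0=\tilde O(\mathcal E/\eta)$. Since $|s_0-\sigma|\le2G_0$, this proves (14). ∎

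We now let each detector supply the sign for the one before it.

THEOREM 1. *Assume* (3). *Let $\varphi^-,\varphi^+$ be Lipschitz schedules, let $U^\pm$ be weak neighborhoods of $\mu_{\varphi^\pm}$, and let $\delta>0$. There is a continuous schedule $\varphi$ with*

$$\min(\varphi^-,\varphi^+)-\delta\le\varphi\le\max(\varphi^-,\varphi^+)+\delta$$

*which has distinct stationary distributions $\mu^\pm\in U^\pm$ satisfying $\int|\varphi-\varphi^\pm|\,d\mu^\pm\le\delta$.*

PROOF. Choose $\epsilon$ so that $\varphi^\pm$ are $2\epsilon$-schedules, and write $\varphi^\pm=A_0\pm B_0$. Fix $0<a<\frac12$, $\gamma>0$ and a large $N_1$. For $k=1,2,\dots$, apply Lemma 4 to $A_{k-1},B_{k-1},N_k$, obtaining $\eta_k,s_k,w_k$, and put

$$A_k=A_{k-1}+s_kB_{k-1},\qquad B_k=\eta_kw_k.$$

Then choose $N_{k+1}\ge N_k^{1+\gamma}$ so large that $A_k,B_k$ have Lipschitz constants at most $\exp(N_{k+1})$.

If $N_1$ is large, $\sum_{j\ge k}\eta_j\le2\eta_k\le\min(\epsilon,\delta)$ for all $k$. Thus (11) holds at every stage. Also $A_k$ converges uniformly to a continuous schedule $\varphi$ within the stated bounds, and $|\varphi-A_k|\le2\eta_k$.

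Fix $\sigma=\pm1$ and $n$. Let $\mu_n$ be stationary for $\psi=A_n+\sigma B_n$. Put $d_k=\int|s_k-\sigma|\,d\mu_n$ for $k\le n$, and $d_{n+1}=0$. For $k<n$,

$$|\psi-A_k-\sigma B_k|\le\eta_k|s_{k+1}-\sigma|+2\eta_{k+1},$$

while for $k=n$ the left side vanishes. With $b=\min(1-2a,a\gamma)$, (14) gives

$$d_k\le(\log N_k)^{C_1}(3N_k^{-b}+d_{k+1}),\qquad 1\le k\le n.$$

Since $N_{k+1}\ge N_k^{1+\gamma}$, downward induction gives $d_k\le N_k^{-b/2}$, provided $N_1$ exceeds a bound independent of $n$.

Let $\mu^\sigma$ be a limit point of $\mu_n$. By (B) it is stationary for $\varphi$, and $\int|s_1-\sigma|\,d\mu^\sigma\le N_1^{-b/2}<1$. Hence $\mu^+\ne\mu^-$. Moreover,

$$\int|\varphi-\varphi^\sigma|\,d\mu^\sigma\le N_1^{-b/2}+2\eta_1.$$

The right side tends to 0 as $N_1\to\infty$, so (A) and (B) show that $\mu^\sigma\in U^\sigma$ for large $N_1$. ∎

For example, take $\varphi^-\equiv0.1$ and $\varphi^+\equiv0.9$. For any common rate $\theta_1=\theta_2$, one continuous schedule then has two stationary distributions whose means are as close as desired to $0.1$ and $0.9$.

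**4. Lemma 5 and Theorem 2.** Before estimating the modulus of continuity, we check that tameness excludes very little.

LEMMA 5. *Every algebraic number in $(0,1)$ is tame. The numbers which are not tame form a set of Hausdorff dimension zero.*

PROOF. Suppose $b\lambda$ is an algebraic integer for some positive integer $b$. If $\Pi$ is as in (5) and $\Pi(\lambda)\ne0$, the norm of $b^n\Pi(\lambda)$ is a nonzero integer. Every conjugate of $\Pi(\lambda)$ has modulus at most $e^{O(n)}$, so $|\Pi(\lambda)|\ge e^{-O(n)}$.

For the second assertion it suffices to fix $C,\gamma$ and $r<r'<1$, and to consider those $\lambda\le r$ for which (5) fails for infinitely many $n$. Dividing an offending polynomial by a power of its variable, we may suppose that $|\Pi(0)|\ge1$ and $|\Pi(\lambda)|\le\lambda^{-n}\exp(-n^{1+\gamma})$.

On the unit disk $|\Pi|\le n^{O(1)}$. By Jensen's formula, $\Pi$ has $O(\log n)$ zeros in $|z|<r'$. Divide $\Pi$ by the Blaschke product of this disk with those zeros. The quotient has no zeros there, is bounded by $n^{O(1)}$, and has modulus at least 1 at the origin. By Harnack's inequality its modulus is at least $n^{-O(1)}$ on $|z|\le r$.

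Each Blaschke factor has modulus at least half the distance to its zero. Hence, for large $n$, $\lambda$ lies within $\exp(-n^{1+\gamma/2})$ of a zero of $\Pi$. For each $n$ there are at most $\exp(O(n\log n))$ such zeros in all. The resulting covers give Hausdorff dimension zero. ∎

THEOREM 2. *Assume* (3) *with $\lambda$ tame. For every $0<\alpha<\frac12$, the schedule in Theorem 1 can be chosen to satisfy* (4).

PROOF. Choose $a$ and $\gamma$ so that $a/(1+\gamma)^2>\alpha$. If (11) holds at stage $k$, Lemma 4 bounds the Lipschitz constants of $A_k,B_k$ by $\exp(N_k^{1+o(1)})$. For large $N_1$ we may therefore take $N_{k+1}=\lceil N_k^{1+\gamma}\rceil$ at every stage. This is the growth of scales used in [2].

Let $|x-y|=e^{-T}$ with $T\ge2N_2$, and choose $k$ with $2N_{k+1}\le T<2N_{k+2}$. Then

$$|\varphi(x)-\varphi(y)|\le\operatorname{Lip}(A_k)e^{-T}+4\eta_k\le e^{-T/2}+4N_k^{-a}=O\bigl(T^{-a/(1+\gamma)^2}\bigr).$$

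Smaller values of $T$ are covered by enlarging the constant in (4). ∎

The exponent $\frac12$ cannot be increased, whatever the rates. The theorem of [9] concerns continuous, strictly positive conditional probabilities for the next letter of a finite alphabet given the past. It states that at most one stationary law is compatible with them if their oscillations, over pasts sharing the last $n$ letters, are square summable in $n$. In a two-sided stationary version of our walk, $p_0$ is a function of $i_0,i_{-1},\dots$, and the last $n$ letters determine it to within $\max_i(1-\theta_i)^n$. Under (4) the oscillations are thus $O(n^{-\alpha})$, and $\alpha>\frac12$ gives uniqueness.

**5. Lemmas 6, 7 and 8 and Theorem 3.** In the three lemmas of this section the rates are not commensurable. Write $\lambda_i=1-\theta_i$. The numbers $\Lambda^v=\lambda_1^{v_1}\lambda_2^{v_2}$, $v\in\mathbb Z^2$, are then distinct. Fix a Lipschitz $2\epsilon$-schedule $\varphi_0$.

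LEMMA 6. *There are $0<\eta_0\le\epsilon$ and $c,C>0$ such that, under every schedule $\psi$ with $|\psi-\varphi_0|\le\eta_0$,*

$$P_x[p_n\in J]\le C(|J|^c+e^{-cn})\tag{20}$$

*for all $x,n$ and all intervals $J$.*

PROOF. First use the schedule $\varphi_0$. The maps contract, and $\log\varphi_0$ and $\log(1-\varphi_0)$ are Lipschitz. So the probabilities of a word from two starting points have ratio at most a constant $K$. Consequently, given any number of final letters of $(i_1,\dots,i_n)$, the $k$ preceding letters take any prescribed values with conditional probability at least $\epsilon^k/K$.

Choose $k$ so that $f_1^k[0,1]$ and $f_2^k[0,1]$ are at distance at least $\frac12$, and suppose that $|J|<\frac12\min_i\lambda_i^n$. Whatever the final letters, either $k$ preceding ones or $k$ preceding twos make $p_n\in J$ impossible. Reading the word backwards in blocks of length $k$, we obtain $P_x[p_n\in J]\le(1-\epsilon^k/K)^{\lfloor n/k\rfloor}$.

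Passing to $\psi$ multiplies this bound by at most $(1+\eta_0/\epsilon)^n$, so it remains exponentially small if $\eta_0$ is small. For a general interval with $|J|<\frac12$, apply this to the last $n'$ steps, where $n'\le n$ is largest with $|J|<\frac12\min_i\lambda_i^{n'}$. ∎

Call the schedules of Lemma 6 *admissible*. Let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$, and put $S_t=e_{i_1}+\cdots+e_{i_t}$. The next lemma resembles the Rokhlin lemma for amenable equivalence relations [7]. Here one function must serve for all admissible schedules, because the schedule will afterwards be defined in terms of it.

LEMMA 7. *For every $\delta>0$ there is a Lipschitz map $\nu:[0,1]\to\mathbb R^2$ such that every stationary walk with an admissible schedule satisfies*

$$P[\nu(p_1)\ne\nu(p_0)+e_{i_1}]\le\delta.$$

PROOF. By (20), all the stationary distributions concerned satisfy $\mu(J)\le C|J|^c$. It therefore suffices to find a step function $\nu$ and interpolate near its jumps.

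*Markers.* Use the maximum norm on $\mathbb Z^2$ and put $Q_j=\{v:|v|\le j\}$. Take integers $R\ge3$ and $k\geq 2$, put $N=(k+2)R$, and let $H:\mathbb R\to\mathbb R$ be a step function on bounded intervals.

For a state $x$, give each site $v\in Q_N$ the label $H(\Lambda^vx)$. Examine the sites in increasing order of label, breaking ties lexicographically. Mark a site unless a site within distance $R$ has already been marked. The set $\mathcal M(x)$ of marked sites meets $Q_R$. Let $-\nu(x)$ be its lexicographically first element in $Q_R$.

Call a transition from $x$ to $f_i(x)$ *regular* if $\mathcal M(f_i(x))$ and $\mathcal M(x)-e_i$ coincide on $Q_{2R}$. Suppose the first $R$ transitions are regular. By induction, $\mathcal M(p_t)$ and $\mathcal M(p_0)-S_t$ coincide on $Q_{2R-t}$ for $t\le R$. Thus $S_t-\nu(p_t)$ is the first element of $\mathcal M(p_0)$ within distance $R$ of $S_t$.

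There are at most 16 marked sites in $Q_{2R}$. Each is within distance $R$ of $S_t$ for an interval of times, since both coordinates of $S_t$ are monotone. So $S_t-\nu(p_t)$ changes at most 32 times, and by stationarity

$$P[\nu(p_1)\ne\nu(p_0)+e_{i_1}]\le32/R+R\,P[\text{the first transition is irregular}].\tag{21}$$

It remains, for fixed $R$ and $\delta'>0$, to choose $k$ and $H$ so that the last probability is at most $2\delta'$.

*Labels.* Choose $k$ so large that $\pi_k=2(5R)^{2k}/k!$ satisfies $\pi_k^{\delta'/(5N)}\le1/10$, and put $\zeta=\pi_k/(18|Q_N|)$. The numbers $\theta_1\Lambda^v$, $v\in Q_N$, generate a free abelian group of finite rank. A large box $F$ in this group satisfies $|(F+\theta_1\Lambda^v)\triangle F|\le\zeta|F|$ for all $v\in Q_N$.

Let $n$ be large and $r=\max_i\lambda_i^{n/2}$, so that the intervals $b+[0,r]$, $b\in F$, are disjoint. Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, and let $H(z)$ be the least height of a point above $z+F+[0,r]$. This is a version of Broder's minimum hashing [5]. Almost surely $H$ is a step function on bounded intervals. The lowest point above a set is uniformly distributed over that set. Hence, for each $z$ and $v\in Q_N$,

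$$P[H(z+\theta_1\Lambda^v)\ne H(z)]\le\zeta,\qquad P[H\text{ is not constant on }[z-\zeta r,z+\zeta r]]\le4\zeta.\tag{22}$$

For a word of length $2n$, let $z_t$ be its trajectory from 0. Any other trajectory with this word has $|p_t-z_t|\le r^2$ for $t\ge n$. For large $n$ it follows that $\Lambda^v|p_t-z_t|\le\zeta r$ on $Q_N$. Call the word *spread* if two of the sets

$$\Lambda^vz_t+F+[-r,2r],\qquad v\in Q_N,\quad n\le t\le2n,\tag{23}$$

are disjoint whenever their values of $v+S_t$ differ.

Fix a spread word. Say that a time $t\in[n,2n)$, with $i=i_{t+1}$, *fails* if one of the following occurs.

(a) For some $v\in Q_N$, $H$ is not constant within distance $\zeta r$ of $\Lambda^vz_t$ or of $\Lambda^vz_{t+1}$.

(b) For some $v$ with $v,v+e_i\in Q_N$, we have $H(\Lambda^vz_{t+1})\ne H(\Lambda^{v+e_i}z_t)$.

(c) At the state $z_t$, the labels are nonincreasing along some sequence of $k$ distinct sites of $Q_N$ which starts in $Q_{2R+1}$ and has steps of length at most $R$.

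If $t$ does not fail, the transition from $p_t$ to $p_{t+1}$ is regular. Indeed, since (a) and (b) do not occur, $\mathcal M(p_t)$ and $\mathcal M(p_{t+1})+e_i$ arise by marking two boxes whose labels agree on $Q_{N-1}$. If the markings differ at a site of $Q_{N-1-R}$, they differ at a site within distance $R$ which is examined earlier. A difference in $Q_{2R+1}$ would thus produce the sequence in (c).

The two arguments of $H$ in (b) differ by 0 or $\theta_1\Lambda^v$. The labels in (c) are independent with a common continuous distribution, because the word is spread. By (22), each time fails with probability at most

$$9\zeta|Q_N|+(5R)^{2k}/k!=\pi_k.$$

Failures at times at least $5N$ apart depend on disjoint collections of the sets (23), and so are independent. The probability of at least $\delta'n$ failures is therefore at most $2^n\pi_k^{\delta'n/(5N)}\le5^{-n}$. There are only $4^n$ words. We can thus fix $H$ so that every spread word has fewer than $\delta'n$ failures.

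*Most words are spread.* If the word of the walk is not spread, then

$$|\Lambda^vp_t-\Lambda^{v'}p_{t'}-b|\le5r,\qquad v+S_t\ne v'+S_{t'},\tag{24}$$

for some $n\le t'\le t\le2n$, $v,v'\in Q_N$ and $b\in F-F$. There are $O(n^2)$ choices, since $N$ and $F$ do not depend on $n$.

If $t-t'\ge\sqrt n$, condition on $p_{t'}$. By (20), the probability of (24) is $O(r^c+e^{-c\sqrt n})$.

If $t-t'<\sqrt n$, there are at most $2^{\sqrt n}$ choices of the intervening letters. For each choice, the first expression in (24) is affine in $p_{t'}$, with slope $\Lambda^{v+S_t-S_{t'}}-\Lambda^{v'}\ne0$. These slopes are bounded away from zero, since $\Lambda^S\to0$ as $S\to\infty$ in the positive quadrant. Thus $p_{t'}$ is confined to an interval of length $O(r)$, and (24) has probability $O(2^{\sqrt n}r^c)$.

The word is therefore spread with probability tending to 1, uniformly over the walks considered. For large $n$, stationarity bounds the probability of an irregular transition by $2\delta'$. With (21), this proves the lemma. ∎

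For a Lipschitz schedule put $q(\psi)=\int\psi\,d\mu_\psi$. This is the long-run frequency of the transition (1). We next show that two schedules can be brought arbitrarily close while their frequencies stay apart.

LEMMA 8. *Let $\varphi^\pm$ be admissible Lipschitz schedules with $q(\varphi^-)<q_-<q_+<q(\varphi^+)$, and let $\eta>0$. There are Lipschitz schedules $\psi^\pm$, lying pointwise between $\varphi^-$ and $\varphi^+$, such that $|\psi^+-\psi^-|\le\eta$, $q(\psi^-)<q_-$ and $q(\psi^+)>q_+$.*

PROOF. For $0\le s\le1$ put $\Psi_s=(1-s)\varphi^-+s\varphi^+$ and $q_s=q(\Psi_s)$, and let $E^s$ now denote expectation under $\Psi_s$. As $n$ increases, $\max_xE_x^sI_n$ decreases and $\min_xE_x^sI_n$ increases to $q_s$. Both are continuous in $s$. By Dini's theorem applied to their difference, $E_x^sI_n\to q_s$ uniformly in $(x,s)$, and $q_s$ is continuous.

Let $q_*=\min q_s$, and let $s_0<1$ be the last point at which this minimum is attained. Choose $s_1\in(s_0,1)$ with $s_1-s_0\le\eta$. Take a Lipschitz function $\sigma^-:\mathbb R\to[s_0,1]$ of period 1 which equals $s_0$ on some interval, and put $\sigma^+=\max(\sigma^-,s_1)$. Since $q_s-q_*$ is bounded away from zero on $[s_1,1]$, we can make $\sigma^-$ equal to 1 on so much of each period that

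$$q_*+\Bigl(\int_0^1\frac{dy}{q_{\sigma^+(y)}-q_*}\Bigr)^{-1}>q_+.\tag{25}$$

For small $\kappa>0$, take $\nu=(\nu_1,\nu_2)$ from Lemma 7 with $\delta=\kappa^2$, and define

$$y(x)=\kappa\bigl((1-q_*)\nu_1(x)-q_*\nu_2(x)\bigr),\qquad\psi^\pm(x)=\Psi_{\sigma^\pm(y(x))}(x).$$

These schedules are Lipschitz and admissible, and only the assertions about $q$ need proof.

Fix one sign and omit it. For the stationary walk under $\psi$, write $y_n=y(p_n)$. Then $y_n-y_{n-1}=\kappa(I_n-q_*)$ except with probability at most $\kappa^2$. Let $g$ be a Lipschitz function of period 1 with mean $\bar g$. Applying stationarity to a primitive of $g-\bar g$, which is bounded, gives

$$\bar g\,(q(\psi)-q_*)=E[g(y_0)(I_1-q_*)]+O(\kappa).$$

By stationarity and (C), the expectation on the right equals

$$E[g(y_{n-1})(I_n-q_*)]=E\bigl[g(y_0)\bigl(E_{p_0}^{\sigma(y_0)}I_n-q_*\bigr)\bigr]+O(n^2\kappa).$$

Letting first $\kappa\to0$ and then $n\to\infty$, we find that

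$$\bar g\,(q(\psi)-q_*)-E[g(y_0)(q_{\sigma(y_0)}-q_*)]\to0\quad\text{as }\kappa\to0.\tag{26}$$

For the minus sign, take $g$ of mean 1 supported where $\sigma^-=s_0$. Then (26) gives $q(\psi^-)\to q_*<q_-$. For the plus sign, take $g(y)=1/(q_{\sigma^+(y)}-q_*)$. Then $q(\psi^+)$ tends to the left side of (25). Any sufficiently small $\kappa$ will do. ∎

We can now answer the question of Section 1 for all rates.

THEOREM 3. *Let $0<\theta_1,\theta_2<1$, let $\varphi_0$ be a continuous schedule, and let $\delta>0$. There is a continuous schedule $\varphi$ with $|\varphi-\varphi_0|\le\delta$ which has stationary distributions $\mu^-,\mu^+$ such that*

$$\int\varphi\,d\mu^-<\int\varphi\,d\mu^+.$$

PROOF. We may assume that $\varphi_0$ is Lipschitz. We first find Lipschitz schedules $\varphi^+$ arbitrarily close to $\varphi_0$ with $q(\varphi^+)>q(\varphi_0)$.

By (A), the function $V(x)=\sum_{n\ge1}(E_xI_n-q(\varphi_0))$, computed under $\varphi_0$, is continuous. With $W=1+V\circ f_1-V\circ f_2$ we have

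$$\varphi_0W+V\circ f_2-V=q(\varphi_0).$$

Evaluation at 0 shows that $W(0)>0$. Integration against $\mu_\psi$ shows that

$$q(\psi)-q(\varphi_0)=\int(\psi-\varphi_0)W\,d\mu_\psi$$

for every Lipschitz schedule $\psi$. Each $\mu_\psi$ charges every neighborhood of 0. So it suffices to add to $\varphi_0$ a small nonnegative Lipschitz function which is positive at 0 and supported where $W>0$.

Put $\varphi^-=\varphi_0$. If the rates are commensurable, Theorem 1 completes the proof.

Otherwise take $\varphi^+$ admissible and within $\delta$ of $\varphi_0$, and fix $q(\varphi^-)<q_-<q_+<q(\varphi^+)$. Apply Lemma 8 repeatedly, with $\eta=2^{-k}$ at stage $k$. Each resulting pair $\psi_k^\pm$ lies pointwise between the members of the preceding pair. Hence both sequences converge uniformly to one continuous schedule $\varphi$ lying between $\varphi^-$ and $\varphi^+$. By (B), limit points $\mu^\pm$ of $\mu_{\psi_k^\pm}$ are stationary for $\varphi$. They satisfy $\int\varphi\,d\mu^-\le q_-<q_+\le\int\varphi\,d\mu^+$. ∎

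By passing to extreme points, we may take $\mu^\pm$ in Theorem 3 to be ergodic. Their supports are invariant under both maps, and so equal $[0,1]$ when $\theta_1+\theta_2\le1$. In that case the ergodic theorem gives two dense sets of initial response probabilities from which the transition (1) almost surely has two different limiting frequencies.

We have not determined the critical modulus of continuity for incommensurable rates or for $\lambda$ that is not tame. Nor have we treated the endpoint $\alpha=\frac12$ or the nonlinear learning functions of [12], Section 4.
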